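# Tight Bounds on Linked Reward Schedules for Naive Agents with Generalized Hyperbolic Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Akagi et al. (2026) study a naive agent in continuous time with effort cost $v^\alpha$, $\alpha>1$, and discount function $(1+\lambda u)^{-\nu}$. They prove that equal splitting is the best non-exploitative way to divide a reward among $N$ independent stages. We determine how far this result can be improved when stages are linked, so that a prize may require several of the stage quotas. We keep the requirement that the agent meets every quota and collects every prize.

For all $N$ and all horizons, we determine the optimal progress up to factors that depend only on the agent's parameters. With a fixed budget and an unrestricted horizon, equal splitting yields progress of order $N^{1-1/\alpha}$. For $\nu<1$, the optimum has the larger order $N^{(\alpha-1)/(\alpha-1+\nu)}$, and one final payment attains this order. For $\nu>1$, equal splitting has the optimal order and one payment does not. For $\nu=1$, neither does, and the optimum exceeds equal splitting by a factor of order $(\log N)^{(\alpha-1)/\alpha^2}$.

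For a fixed horizon and $N\to\infty$, we find the exact coefficient of $1/N$ in the optimal progress, together with a schedule that attains it. Both are determined by the renewal density of the discount function. We also show that any unbounded gain over equal splitting forces the agent's realized effort to exceed the reward by an unbounded factor.

## 1 Introduction

A designer who guides someone through a long task spends two resources, rewards and deadlines. Deadlines are scarce because work must be checked at each one. An instructor who can grade $N$ assignments may give separate credit for each, award a certificate for passing all of them, or combine the two. Which arrangement produces the most work?

Akagi et al. [1] developed a continuous-time model in which such questions can be studied. The agent repeatedly plans its future effort under generalized hyperbolic discounting and carries out the first instant of each plan. For a budget $R$, a horizon $T$ and $N$ stages, they showed that time and reward should be divided equally. As $N$ grows, the resulting progress increases to
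$$G_\infty=R^{1/\alpha}T^{1-1/\alpha}.$$

Their stages are independent, so each reward motivates only one of them. A certificate, by contrast, is at stake at every deadline. We therefore allow each prize to require an arbitrary set of stage quotas. The agent's preferences are those of [1], and schedules must still be non-exploitative, meaning that every quota is met. The limit $G_\infty$ remains an upper bound, but far fewer deadlines may suffice to approach it.

Our first contribution is a characterization of the non-exploitative linked schedules. It reduces arbitrary prerequisite sets to one family of inequalities that are linear in the payments.

Our second contribution is the order of the optimal progress for every $N$ and $T$. It changes at the hyperbolic exponent $\nu=1$. The table gives orders of magnitude for fixed $R$ and fixed agent parameters.

| | Progress with $N$ deadlines, unrestricted horizon | Deadlines needed for a fixed fraction of $G_\infty$, as $T\to\infty$ |
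|---|---|---|
| Independent stages [1], any $\nu$ | $N^{1-1/\alpha}$ | $T$ |
| Linked optimum, $\nu<1$ | $N^{(\alpha-1)/(\alpha-1+\nu)}$ | $T^{1-(1-\nu)/\alpha}$ |
| Linked optimum, $\nu=1$ | $N^{1-1/\alpha}(\log N)^{(\alpha-1)/\alpha^2}$ | $T/(\log T)^{1/\alpha}$ |
| Linked optimum, $\nu>1$ | $N^{1-1/\alpha}$ | $T$ |

For example, with quadratic cost and $\nu=1/2$, progress rises from order $N^{1/2}$ to order $N^{2/3}$, and no non-exploitative linked schedule does better.

Our third contribution concerns the form and the cost of these gains. A single payment attains the optimal order exactly when $\nu<1$. Moreover, improving on equal splitting by a factor $g$ makes the agent's realized effort at least a constant times $g^\alpha R$.

Our fourth contribution is the exact rate of convergence to $G_\infty$ for fixed $T$. Regard the discount function as the survival function of the lifetimes in a renewal process, and let $h$ be the renewal density. The smallest possible relative loss is asymptotic to
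$$\frac{1}{2\alpha NT}\Big(\int_0^T\sqrt{h(t)}\,dt\Big)^2 .$$
It is attained asymptotically by placing deadlines with density proportional to $\sqrt h$.

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 characterizes non-exploitative schedules. Sections 5 and 6 present the order bounds and the exact asymptotics. Section 7 concludes, and Section 8 contains the proofs.

## 2 Related Work

**Progress-based tasks.** The closest work is [1], which extends a discrete-time model [2] and an earlier continuous-time model [3]. We take from it the agent model, the single-stage trajectory and the equal-splitting benchmark. Its scheduling theorems concern independent stages and are consistent with ours.

**Time-inconsistent planning.** Kleinberg and Oren [4] introduced a graph model of present bias and studied how to partition a task with a final reward. Albers and Kraft [5] proved that placing rewards on a general task graph within a budget is NP-complete. Halpern and Saraf [6] optimized the division of tasks into unenforced chunks, and proposed checkpoints with divided rewards as a topic for future work. These papers use one present-bias parameter. Our transition depends on the tail of the discount function, which that parameter does not describe.

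**Deadlines and deferred pay.** Interim deadlines have been studied experimentally [7] and in models of present-biased effort [8, 9]. O'Donoghue and Rabin [10] examined how the structure of a long project affects its completion. Using later pay to motivate earlier work is a classical idea [11], and our constructions rely on it. Another literature studies contracts with options that a naive agent expects to use but does not [12, 13]. Under our schedules, the agent always finds it optimal to plan for the quotas that it eventually meets.

**Discounting and renewal theory.** Generalized hyperbolic discounting is due to Loewenstein and Prelec [14]. Reading a discount function as a survival probability is standard; see Sozou [15]. Here the associated renewal process appears as the dual solution of the designer's budget problem. We use known results on renewal functions [16–18] only to describe $h$.

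## 3 Model Definition

### 3.1 Cost and Discount Functions

Working at rate $v\ge0$ costs $v^\alpha$ per unit time, where $\alpha>1$. A cost or payment at delay $u$ has weight
$$\gamma(u)=(1+\lambda u)^{-\nu},\qquad \nu=\mu/\lambda,\qquad \lambda,\mu>0.$$
We write
$$p=\frac1{\alpha-1},\qquad r(u)=-\frac{\gamma'(u)}{\gamma(u)}=\frac{\mu}{1+\lambda u},\qquad \Gamma(u)=\int_0^u\gamma(s)^{-p}ds,\qquad m(u)=\int_0^u\gamma(s)\,ds.$$
Since $r$ is decreasing, for $t\le t'$,
$$s\mapsto\frac{\gamma(s-t)}{\gamma(s-t')}\ \text{ is nondecreasing on }[t',\infty). \tag{1}$$
In particular, $\gamma(u+s)\ge\gamma(u)\gamma(s)$. Since $\Gamma(u)$ grows like $u^{1+p\nu}$, the constant $J=\int_1^\infty ds/\Gamma(s)$ is finite.

Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha,\lambda,\mu$. We write $[k]=\{1,\dots,k\}$.

### 3.2 Linked Reward Schedules

A *linked schedule* consists of:

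- deadlines $0=t_0<t_1<\dots<t_n\le T$, where $n\le N$, with stage lengths $L_k=t_k-t_{k-1}$;
- quotas $\theta_k\ge0$, where quota $k$ is *met* if the progress made during $[t_{k-1},t_k]$ is at least $\theta_k$;
- finitely many nonnegative prizes totaling at most $R$. Each has a date $t_k$ and a set $S\subseteq[k]$, and is paid at $t_k$ if all quotas in $S$ are met.

Let $\pi_k(A)$ be the payment at $t_k$ when the set of met quotas is $A$, and put $R_k=\pi_k([n])$. The function $\pi_k$ is monotone and depends only on $A\cap[k]$. It is also supermodular:
$$\pi_k(A\cup B)-\pi_k(A)\ge\pi_k(B)-\pi_k(A\cap B). \tag{2}$$

In the schedules of [1], the prize at $t_k$ requires only quota $k$. In a *chain*, it requires all quotas in $[k]$.

### 3.3 Agent Behavior Model

At time $t$, the agent chooses future rates $v(s)$ to maximize its discounted future prizes minus $\int_t^{t_n}\gamma(s-t)v(s)^\alpha ds$. It then works at the initial rate of this plan. As in [1], ties are resolved toward the largest initial rate. A *trajectory* is an absolutely continuous progress function $x$ that follows this rule at almost every time.

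The agent sees the whole schedule. With independent stages its objective separates, so it behaves as in [1].

A schedule is *non-exploitative* if it has a trajectory that meets every quota. Its progress is $X=\sum_k\theta_k$. We denote by $\mathrm{OPT}(N,T)$ the supremum of $X$ over these schedules. The value $T=\infty$ means that the last deadline is unrestricted.

## 4 Properties of the Model

### 4.1 Prices and the Nominal Trajectory

Suppose that at time $t<t_k$, work $y$ is outstanding in stage $k$. By Hölder's inequality, the cheapest plan for this work has rate proportional to $\gamma(s-t)^{-p}$. Its perceived cost is $\gamma(t_k-t)\kappa_k(t,y)$, where
$$\kappa_k(t,y)=y^\alpha\left(\int_{\max\{t,t_{k-1}\}}^{t_k}\Big(\frac{\gamma(t_k-t)}{\gamma(s-t)}\Big)^p ds\right)^{1-\alpha}.$$
We call $\kappa_k$ the *price* of the work, measured in money paid at $t_k$. By (1), for fixed $y$ the price is nondecreasing in $t$.

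An agent that plans to meet the current quota works at rate $y/\Gamma(u)$, where $u=t_k-t$. If it always does so, the outstanding work is
$$\theta_k\exp\Big(-\int_u^{L_k}\frac{ds}{\Gamma(s)}\Big),$$
which tends to zero at the deadline. This is the trajectory found in [1], and we call it *nominal*.

Let $\kappa_k(t)$ be the price along the nominal trajectory. During stage $k$,
$$\kappa_k(t)=\theta_k^\alpha f(t_k-t,L_k),\qquad f(u,L)=\frac{\exp\big(-\alpha\int_u^Lds/\Gamma(s)\big)}{\gamma(u)\Gamma(u)^{\alpha-1}}.$$
For $t\le t_{k-1}$, we write
$$\kappa_k(t)=c_k\rho_k(t),\qquad c_k=\theta_k^\alpha L_k^{1-\alpha},\qquad \rho_k(t)=\left(\frac1{L_k}\int_{t_{k-1}}^{t_k}\Big(\frac{\gamma(t_k-t)}{\gamma(s-t)}\Big)^pds\right)^{1-\alpha}.$$
Here $c_k$ is the undiscounted cost of meeting quota $k$ at a constant rate. Since $\gamma$ is decreasing,
$$\gamma(t_k-t)\,c_k\le\gamma(t_k-t)\,\kappa_k(t)\le\gamma(t_{k-1}-t)\,c_k\qquad(t\le t_{k-1}). \tag{3}$$

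Put $K(L)=\sup_{0<u\le L}f(u,L)$.

**Lemma 1.** *We have $K(L)\ge L^{1-\alpha}$ and $K(L)\asymp\max\{1,L^{1-\alpha}\}$.*

By [1, Section 6], the optimal progress with independent stages is
$$G(N,T)=N^{1-1/\alpha}\big(R/K(T/N)\big)^{1/\alpha}.$$
We set $G(N,\infty)=\sup_TG(N,T)$. Lemma 1 gives
$$G(N,T)\asymp R^{1/\alpha}\min\{T,N\}^{1-1/\alpha}. \tag{4}$$

### 4.2 Characterization of Non-Exploitative Schedules

Along the nominal trajectory, the perceived value of finishing everything is
$$V(t)=\sum_{k:\,t_k>t}\gamma(t_k-t)\big(R_k-\kappa_k(t)\big).$$

**Theorem 2.**

*(a) If a trajectory of a linked schedule meets every quota, then it is nominal and $V(t)\ge0$ for all $t\in[0,t_n)$.*

*(b) If deadlines, quotas and payments $R_k\ge0$ satisfy $V\ge0$ on $[0,t_n)$, then the corresponding chain is non-exploitative.*

Part (a) rules out an agent who intends to skip some stages but ends up completing them. Thus no system of prerequisites does better than a chain.

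Our upper bounds also use the following identity. Define weights $w_0,\dots,w_{n-1}$ and coefficients $a_1,\dots,a_n$ by
$$\sum_{i<k}w_i\gamma(t_k-t_i)=1,\qquad a_k=\sum_{i<k}w_i\gamma(t_k-t_i)\rho_k(t_i)\qquad(k\in[n]). \tag{5}$$

**Lemma 3.** *We have $w_i>0$, $a_k\ge1$, and*
$$\sum_kR_k=\sum_ka_kc_k+\sum_iw_iV(t_i). \tag{6}$$
*Consequently, every non-exploitative linked schedule satisfies $\sum_kc_k\le R$ and*
$$X\le R^{1/\alpha}\Big(\sum_kL_ka_k^{-p}\Big)^{1-1/\alpha}\le G_\infty. \tag{7}$$

## 5 Optimal Scheduling with a Limited Number of Deadlines

### 5.1 The Order of the Optimal Progress

Define
$$M_N(\ell)=\sum_{j=0}^{N-1}\gamma(j\ell).$$
This is the total weight that a final prize receives at $N$ deadlines spaced $\ell$ apart. Let $\ell_N$ be the unique solution of $\ell^{\alpha-1}=M_N(\ell)$. It satisfies $1\le\ell_N\le N^p$.

**Theorem 4.** *For all $N\ge1$ and $T\in(0,\infty]$,*
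$$\mathrm{OPT}(N,T)\asymp R^{1/\alpha}\min\{T,N\ell_N\}^{1-1/\alpha},$$
*and*
$$\ell_N\asymp\begin{cases}N^{(1-\nu)/(\alpha-1+\nu)}&\nu<1,\\ (\log(N+1))^{1/\alpha}&\nu=1,\\ 1&\nu>1.\end{cases}$$
*This order is attained by a chain with equal stage lengths and equal quotas that pays $R/(2N)$ at every deadline and a further $R/2$ at the last one.*

The mechanism is as follows. The agent expects to spread a future quota $\theta$ over its whole stage, at cost about $\theta^\alpha\ell^{1-\alpha}$. In fact it leaves a constant fraction for the last unit of time, when it continues only if a stake of order $\theta^\alpha$ is at risk. Independent stages need a new stake each time. Linked stages reuse one stake with total weight $M_N(\ell)$, which is unbounded in $N$ exactly when $\nu\le1$.

**Theorem 5.** *Fix $q\in(0,1)$. For $T\ge1$, the least $N$ with $\mathrm{OPT}(N,T)\ge qG_\infty$ has order*
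$$\frac{T}{m(T)^{1/\alpha}}\asymp\begin{cases}T^{1-(1-\nu)/\alpha}&\nu<1,\\ T/(\log(T+1))^{1/\alpha}&\nu=1,\\ T&\nu>1,\end{cases}$$
*with constants that may also depend on $q$.*

By (4), independent stages need $\Omega(T)$ deadlines for every $\nu$.

### 5.2 Schedules with a Single Payment

Let $\mathrm{OPT}_1(N,T)$ be the optimum when only one $R_k$ may be positive.

**Theorem 6.**

*(a) If $\nu<1$, then $\mathrm{OPT}_1(N,T)\asymp\mathrm{OPT}(N,T)$ for all $N$ and $T$.*

*(b) For every $\nu$, we have $\mathrm{OPT}_1(N,T)\lesssim R^{1/\alpha}\sum_{j<N}\gamma(j)^{1/\alpha}$. Hence, if $\nu\ge1$, then $\mathrm{OPT}_1(N,\infty)/\mathrm{OPT}(N,\infty)\to0$ as $N\to\infty$.*

On long horizons, the choice between a certificate and separate credit therefore depends on the tail of the discount function. The certificate has the optimal order for $\nu<1$, and separate credit has the optimal order for $\nu>1$. At $\nu=1$, each loses an unbounded factor, while the mixture in Theorem 4 loses only a constant.

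### 5.3 The Agent's Realized Effort

**Theorem 7.** *Under any non-exploitative linked schedule with progress $X$,*
$$\int_0^{t_n}x'(t)^\alpha\,dt\ \gtrsim\ R\,\Big(\frac{X}{G(N,T)}\Big)^\alpha .$$

For $\nu<1$ and an unrestricted horizon, every schedule of optimal order thus causes effort at least of order $R\,\ell_N^{\alpha-1}$, which grows polynomially in $N$. Paying every promised prize does not by itself protect the agent. If realized effort must stay within a constant multiple of $R$, then linking improves on $G(N,T)$ by at most a constant factor.

## 6 Optimal Scheduling with Many Deadlines

We now fix $T<\infty$ and let $N\to\infty$. Put $\varphi=-\gamma'$, and let $h$ be the continuous solution of
$$h(t)=\varphi(t)+\int_0^t\varphi(t-s)h(s)\,ds. \tag{8}$$
This is the renewal density for lifetimes with survival function $\gamma$. It is positive and continuously differentiable. Define
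$$Q(T)=\frac1T\Big(\int_0^T\sqrt{h(t)}\,dt\Big)^2.$$

**Theorem 8.** *Fix $T<\infty$. With error constants that may depend on $T$,*
$$\frac{\mathrm{OPT}(N,T)}{G_\infty}=1-\frac{Q(T)}{2\alpha N}+O(N^{-3/2}),\qquad \frac{G(N,T)}{G_\infty}=1-\frac{\mu T}{2\alpha N}+O(N^{-2}).$$
*The first expansion is attained by a chain whose quotas are proportional to its stage lengths and whose deadlines satisfy*
$$\int_0^{t_k}\sqrt h=\frac kN\int_0^T\sqrt h. \tag{9}$$

**Lemma 9.** *The function $h$ is nonincreasing, $h(0)=\mu$, and $Q(T)<\mu T$. As $T\to\infty$,*
$$Q(T)\sim\begin{cases}\dfrac{4\sin\pi\nu}{\pi(1+\nu)^2}(\lambda T)^\nu&\nu<1,\\[2mm] \lambda T/\log T&\nu=1,\\ (\mu-\lambda)T&\nu>1.\end{cases}$$

Linking therefore reduces the leading loss for every choice of parameters, including $\nu>1$. The schedule (9) checks the agent most often at the start and lengthens the stages afterward. In the exponential case $h\equiv\mu$, the formulas reduce to those of equal splitting.

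## 7 Conclusion

We determined how much linking can improve the non-exploitative reward schedules of [1]. On an unrestricted horizon, the gain is polynomial in the number of deadlines for $\nu<1$, a power of a logarithm for $\nu=1$, and bounded for $\nu>1$. On a fixed horizon, the renewal density of the discount function gives the exact leading loss and an asymptotically optimal placement of deadlines.

The results assume known parameters, quotas counted separately in each stage, and prizes that require all quotas in a set. They do not cover cumulative targets, alternative ways to earn one prize, or schedules that the agent fails to complete. The sharp constant in Theorem 4 for $T=\infty$ remains open.

## 8 Proofs

### 8.1 Proof of Lemma 1

We have $s\le\Gamma(s)\le s\gamma(s)^{-p}$. The second inequality gives $K(L)\ge f(L,L)\ge L^{1-\alpha}$. For $L\ge1$,
$$\gamma(1)f(1,L)\ge b:=e^{-\alpha J}\Gamma(1)^{1-\alpha}>0. \tag{10}$$
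This proves the lower bounds.

Since $\gamma(s)\ge e^{-\mu s}$, we have $1/\Gamma(s)\ge1/s-p\mu$. For $u\le L_*:=\min\{L,1\}$, it follows that
$$f(u,L)\le\frac{e^{\alpha p\mu}(u/L_*)^\alpha}{\gamma(1)u^{\alpha-1}}\lesssim L_*^{1-\alpha}.$$
For $1\le u\le L$,
$$\gamma(u)^p\Gamma(u)=\int_0^u\Big(\frac{\gamma(u)}{\gamma(u-s)}\Big)^pds\ge\int_0^1\gamma(s)^pds\ge\gamma(1)^p,$$
so $f(u,L)\le1/\gamma(1)$. ∎

### 8.2 Proof of Theorem 2

**Lemma 10.** *Let $t\le t'<t_k$. If $\sum_{j\ge l}\gamma(t_j-t')d_j\ge0$ for every $l\ge k$, then $\sum_{j\ge k}\gamma(t_j-t)d_j\ge0$.*

*Proof.* By (1), the multipliers $\gamma(t_j-t)/\gamma(t_j-t')$ are positive and nondecreasing in $j$. Summation by parts writes the last sum as a nonnegative combination of the given sums. ∎

At a time $t\in[t_{i-1},t_i)$ when all earlier quotas have been met, the agent's problem is to maximize
$$\mathrm{val}_t(A)=\sum_{j\ge i}\gamma(t_j-t)\big(\pi_j(A)-\mathbf 1_{j\in A}\,\kappa_j(t,y_j)\big)$$
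over sets $[i-1]\subseteq A\subseteq[n]$. Here $y_j$ is the outstanding work in stage $j$. The initial rate is $y_i/\Gamma(t_i-t)$ if $i\in A$, and zero otherwise.

**(a)** Fix a trajectory that meets every quota and a time $t\in[t_{i-1},t_i)$. Let $A$ be an optimal set at $t$ that is maximal under inclusion. Suppose that $A\ne[n]$, and let $k$ be its first missing index. Then $y_k>0$, since otherwise $k$ could be added at no cost.

The agent eventually meets quota $k$. Hence there are times in $[\max\{t,t_{k-1}\},t_k)$ at which some optimal set contains $k$. There are finitely many sets, and their values are continuous in time within the stage. So there is a first such time $t'$, with an optimal set $B\ni k$. No work is done on stage $k$ between $t$ and $t'$. Thus $y_j$ is the same at both times for every $j\ge k$.

Both $A$ and $B$ contain $[k-1]$. For $j\ge k$, put
$$d_j=\pi_j(B)-\pi_j(A\cap B)-\mathbf 1_{j\in B\setminus A}\,\kappa_j(t',y_j).$$
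For $l\ge k$, let $B_l=B\setminus\{j\ge l:j\notin A\}$. This set agrees with $B$ below $l$ and contains $A\cap B$. Optimality of $B$ and monotonicity of the payments give
$$0\le\mathrm{val}_{t'}(B)-\mathrm{val}_{t'}(B_l)\le\sum_{j\ge l}\gamma(t_j-t')d_j.$$
By (2), the inequality $\kappa_j(t,y_j)\le\kappa_j(t',y_j)$ and Lemma 10,
$$\mathrm{val}_t(A\cup B)-\mathrm{val}_t(A)\ge\sum_{j\ge k}\gamma(t_j-t)d_j\ge0.$$
This contradicts the maximality of $A$.

Thus $[n]$ is optimal at every time. By the tie-breaking rule, the rate is $y_i/\Gamma(t_i-t)$ almost everywhere, so the trajectory is nominal. Finally, $V(t)=\mathrm{val}_t([n])\ge\mathrm{val}_t([i-1])\ge0$.

**(b)** For $t\le t_l$, define
$$Z_l(t)=\sum_{k>l}\gamma(t_k-t)\big(R_k-\kappa_k(t)\big). \tag{11}$$
We show that $Z_l\ge0$ by downward induction, starting from $Z_n=0$. We have $Z_l(t_l)=V(t_l)\ge0$, and $Z_{l'}(t_l)\ge0$ for $l'>l$ by induction. Apply Lemma 10 with $t'=t_l$ and $d_k=R_k-\kappa_k(t_l)$. Since $\kappa_k(t)\le\kappa_k(t_l)$ for $k>l$, this gives $Z_l(t)\ge0$.

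In a chain, no set is better than the longest initial segment that it contains. On the nominal trajectory during stage $i$, the difference $\mathrm{val}_t([n])-\mathrm{val}_t([l])$ equals $Z_l(t)$ for $l\ge i$, and equals $V(t)$ for $l=i-1$. All these numbers are nonnegative. Hence $[n]$ is always optimal, and the nominal trajectory follows the agent's rule. ∎

### 8.3 Proof of Lemma 3

We have $w_0=1/\gamma(L_1)$. Subtracting consecutive equations in (5) gives
$$w_i\gamma(L_{i+1})=\sum_{j<i}w_j\big(\gamma(t_i-t_j)-\gamma(t_{i+1}-t_j)\big)\qquad(1\le i<n). \tag{12}$$
So all weights are positive. Each $a_k$ is a weighted average of numbers $\rho_k(t_i)\ge1$. Expanding $\sum_iw_iV(t_i)$ and exchanging the sums gives (6).

For a non-exploitative schedule, Theorem 2 now yields $\sum_ka_kc_k\le R$. Since
$$\theta_k=(a_kc_k)^{1/\alpha}(L_ka_k^{-p})^{1-1/\alpha},$$
Hölder's inequality gives (7). ∎

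### 8.4 Proof of Theorem 4

**Upper bound.** Consider a non-exploitative schedule, and call stage $i$ *long* if $L_i\ge\ell_N$. The other stages have total length at most $N\ell_N$. By $\sum_kc_k\le R$ and Hölder's inequality, they contribute at most $R^{1/\alpha}(N\ell_N)^{1-1/\alpha}$.

If $L_i\ge1$, then $V(t_i-1)\ge0$ and (10) imply
$$b\,\theta_i^\alpha\le\sum_{k\ge i}\gamma(t_k-t_i)R_k. \tag{13}$$
The deadlines of long stages are at least $\ell_N$ apart. When we sum (13) over these stages, the coefficient of each $R_k$ is therefore at most $M_N(\ell_N)=\ell_N^{\alpha-1}$. Hence
$$\sum_{i\text{ long}}\theta_i\le N^{1-1/\alpha}\Big(\sum_{i\text{ long}}\theta_i^\alpha\Big)^{1/\alpha}\le(R/b)^{1/\alpha}(N\ell_N)^{1-1/\alpha}.$$
Together with (7), this proves the upper bound.

**Lower bound.** We use the following construction.

**Lemma 11.** *For every finite $L$ with $0<L\le T/N$,*
$$\mathrm{OPT}(N,T)\ge R^{1/\alpha}(NL)^{1-1/\alpha}\Big(1+\frac{2L^{\alpha-1}K(L)}{M_N(L)}\Big)^{-1/\alpha}.$$

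*Proof.* Use $N$ stages of length $L$, each with quota $\theta$. Put $c=\theta^\alpha L^{1-\alpha}$ and $\beta=K(L)\theta^\alpha/M_N(L)$. Set
$$R_k=c+\beta\quad(k<N),\qquad R_N=\beta+N\beta.$$

Consider a time $t$ in stage $i$, and let $u=t_i-t$ and $d=N-i$. By (3), the amount $c$ paid at $t_{k-1}$ covers the perceived cost of stage $k$ for each $k>i$. Therefore
$$\begin{aligned}V(t)&\ge\beta\sum_{j=0}^{d}\gamma(u+jL)+N\beta\,\gamma(u+dL)-\gamma(u)K(L)\theta^\alpha\\ &\ge\gamma(u)\Big[\beta\Big(\sum_{j=0}^d\gamma(jL)+N\gamma(dL)\Big)-K(L)\theta^\alpha\Big]\\ &\ge\gamma(u)\big[\beta M_N(L)-K(L)\theta^\alpha\big]=0.\end{aligned}$$
The chain is non-exploitative by Theorem 2. It costs at most $N(c+2\beta)$. Choosing $\theta$ so that $N(c+2\beta)=R$ gives the claim. ∎

Take $L=\min\{T/N,\ell_N\}$. By Lemma 1,
$$L^{\alpha-1}K(L)\lesssim\max\{1,L^{\alpha-1}\}\le\ell_N^{\alpha-1}=M_N(\ell_N)\le M_N(L). \tag{14}$$
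Lemma 11 now gives the lower bound.

To obtain the stated payments, multiply $\theta$ by $2^{-1/\alpha}$. Then $c+\beta\le R/(2N)$ and $N\beta\le R/2$. Raising the payments to these values preserves $V\ge0$.

**The order of $\ell_N$.** Comparing the sum with an integral gives
$$m(N\ell)\le\ell M_N(\ell)\le\ell+m(N\ell). \tag{15}$$
If $\ell_N^{\alpha-1}\ge2$, it follows that $m(N\ell_N)\le\ell_N^\alpha\le2m(N\ell_N)$. Otherwise $\ell_N$ is bounded and $m(1)\le m(N\ell_N)\le\ell_N^\alpha$. In both cases,
$$\ell_N^\alpha\asymp m(N\ell_N). \tag{16}$$
For $s\ge1$, the function $m(s)$ has order $s^{1-\nu}$, $\log(1+s)$ or $1$, according as $\nu<1$, $\nu=1$ or $\nu>1$. Substituting into (16), and using $1\le\ell_N\le N^p$ when $\nu=1$, gives the three formulas. ∎

### 8.5 Proof of Theorem 5

Suppose that $\mathrm{OPT}(N,T)\ge qG_\infty$. Theorem 4 gives $N\ell_N\ge\delta T$ for a constant $\delta\in(0,1]$. The function $s/m(s)^{1/\alpha}$ is increasing because $m$ is concave and $m(0)=0$. By (16),
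$$N\asymp\frac{N\ell_N}{m(N\ell_N)^{1/\alpha}}\ge\frac{\delta T}{m(T)^{1/\alpha}}.$$

Conversely, let $\varepsilon>0$, and take $N=\lceil T/(\varepsilon\,m(T)^{1/\alpha})\rceil$ and $L=T/N$. By Lemma 1, (15) and $m(T)\ge m(1)$,
$$\frac{L^{\alpha-1}K(L)}{M_N(L)}\lesssim\frac{L+L^\alpha}{m(T)}\lesssim\varepsilon+\varepsilon^\alpha.$$
For a sufficiently small $\varepsilon$ independent of $T$, Lemma 11 gives $\mathrm{OPT}(N,T)\ge qG_\infty$. Since $T/m(T)^{1/\alpha}\ge1$, this $N$ has the required order. ∎

### 8.6 Proof of Theorem 6

**(a)** Use $N$ stages of length $L=\min\{T/N,\ell_N\}$, each with quota $\theta$, and put $c=\theta^\alpha L^{1-\alpha}$. For $s\le D$ we have $\gamma(s)\le\gamma(D)(D/s)^\nu$. Hence
$$m(D)\le\frac{D\gamma(D)}{1-\nu}. \tag{17}$$

Consider a time $t$ in stage $i$, and let $u=t_i-t$ and $D=t_N-t\le NL$. By (3) and (17), the later stages have perceived cost at most
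$$c\sum_{j=0}^{N-i-1}\gamma(u+jL)\le c\gamma(u)+\frac{c\,m(D)}L\le c\gamma(u)+\frac{Nc}{1-\nu}\gamma(D).$$
The current stage has perceived cost at most $\gamma(u)K(L)\theta^\alpha$. Also $c\le K(L)\theta^\alpha$ and $\gamma(D)\ge\gamma(u)\gamma(NL)$. So $V\ge0$ holds with the single payment
$$R_N=\frac{Nc}{1-\nu}+\frac{2K(L)\theta^\alpha}{\gamma(NL)}.$$
By (17), (16) and (14),
$$N\gamma(NL)\ge N\gamma(N\ell_N)\gtrsim\frac{m(N\ell_N)}{\ell_N}\asymp\ell_N^{\alpha-1}\gtrsim L^{\alpha-1}K(L).$$
Thus $R_N\lesssim Nc$. Scaling $\theta$ so that $R_N=R$ gives $N\theta\gtrsim R^{1/\alpha}(NL)^{1-1/\alpha}$, which matches Theorem 4.

**(b)** Quotas after the payment must be zero because $V\ge0$. We may therefore assume that the payment is at $t_n$.

Stages with $L_i\ge1$ have deadlines at least one unit apart. By (13), they contribute at most $(R/b)^{1/\alpha}\sum_{j<N}\gamma(j)^{1/\alpha}$.

Group the remaining stages by $j=\lfloor t_n-t_i\rfloor$. The stages of group $j$ lie in $(t_n-j-2,\,t_n-j]$. At the start of the first of them, $V\ge0$ and (3) give
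$$\gamma(2)\sum_{i\text{ in group }j}c_i\le R\gamma(j).$$
By Hölder's inequality, this group contributes $O\big((R\gamma(j))^{1/\alpha}\big)$. At most $N$ groups are nonempty and $\gamma$ is decreasing, so the bound follows.

The sum $\sum_{j<N}\gamma(j)^{1/\alpha}$ is $O(N^{1-1/\alpha})$ for $\nu=1$ and $o(N^{1-1/\alpha})$ for $\nu>1$. Comparison with Theorem 4 proves the last assertion. ∎

### 8.7 Proof of Theorem 7

The trajectory is nominal by Theorem 2. In the last $\min\{1,L_i\}$ units of stage $i$, the agent therefore makes progress at least $e^{-J}\theta_i$. By Jensen's inequality, this costs at least $e^{-\alpha J}\theta_i^\alpha$. Summing over stages gives total effort at least $e^{-\alpha J}X^\alpha N^{1-\alpha}$.

Jensen's inequality on the whole horizon also gives effort at least $X^\alpha T^{1-\alpha}$. The two bounds and (4) prove the theorem. ∎

### 8.8 Proof of Theorem 8

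In this subsection, constants may also depend on $T$, but not on the deadlines. Put $\Delta=\max_kL_k$ and $I=\int_0^T\sqrt h$, so that $Q(T)=I^2/T$.

**Lemma 12.** *There is $\delta>0$ such that, for all deadlines in $[0,T]$,*
$$a_k\ge1+\delta L_k,\qquad a_k=1+\tfrac12L_k\big(h(t_k)+O(\Delta)\big).$$

*Proof.* For $0\le t\le t_{k-1}\le s\le t_k$, we have $\gamma(t_k-t)/\gamma(s-t)\le e^{-r(T)(t_k-s)}$. This gives $\rho_k(t)\ge1+\delta L_k$ for a constant $\delta>0$, and the first claim follows by averaging.

Taylor expansion gives
$$\rho_k(t)=1+\tfrac12L_k\,r(t_k-t)+O(L_k^2). \tag{18}$$
Consequently,
$$a_k=1+\tfrac12L_k\psi_k+O(L_k^2),\qquad\psi_k:=\sum_{i<k}w_i\varphi(t_k-t_i).$$
By (5), $0\le\psi_k\le\mu$ and $\sum_iw_i\le1/\gamma(T)$. We have $w_0=1+O(\Delta)$, and (12) gives $w_i=L_{i+1}(\psi_i+O(\Delta))$ for $i\ge1$. Hence
$$\psi_k=\varphi(t_k)+\sum_{i=1}^{k-1}L_{i+1}\varphi(t_k-t_i)\psi_i+O(\Delta).$$
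Replacing the integral in (8) by a Riemann sum shows that the numbers $h(t_k)$ satisfy the same relation. Since $0<\varphi\le\mu$,
$$|\psi_k-h(t_k)|\le O(\Delta)+\mu\sum_{i=1}^{k-1}L_{i+1}|\psi_i-h(t_i)|.$$
The discrete Gronwall inequality gives $|\psi_k-h(t_k)|\le O(\Delta)\,e^{\mu T}$. ∎

**Upper bound.** For a non-exploitative schedule, put
$$E=T-\sum_kL_ka_k^{-p}=(T-t_n)+\sum_kL_k(1-a_k^{-p}).$$
We claim that
$$E\ge\frac{pI^2}{2N}-O(N^{-3/2}).$$
We may assume that $E\le pI^2/(2N)$. The first part of Lemma 12 gives $E\ge(T-t_n)+\delta'\Delta^2$ for a constant $\delta'>0$. Hence $\Delta=O(N^{-1/2})$ and $T-t_n=O(1/N)$.

The function $h$ is bounded away from zero on $[0,T]$. For large $N$, the second part of Lemma 12 and the Cauchy–Schwarz inequality give
$$\begin{aligned}E&\ge\frac p2(1-O(\Delta))\sum_kL_k^2h(t_k)\\ &\ge\frac p{2N}(1-O(\Delta))\Big(\sum_kL_k\sqrt{h(t_k)}\Big)^2=\frac{pI^2}{2N}\big(1-O(N^{-1/2})\big).\end{aligned}$$
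This proves the claim. By (7),
$$\frac X{G_\infty}\le\Big(1-\frac ET\Big)^{1-1/\alpha}\le1-\frac{Q(T)}{2\alpha N}+O(N^{-3/2}).$$

**Construction.** Choose deadlines by (9), so that $L_k\asymp1/N$. Take $\theta_k=L_k$, so that $c_k=L_k$. Determine $R_N,R_{N-1},\dots,R_1$ successively by
$$V(t_{N-1})=\dots=V(t_0)=0.$$
We must check that, for large $N$, the payments are nonnegative and $V\ge0$ between deadlines.

Put $e_k=R_k-L_k$. For $t\le t_{k-1}$, both $\rho_k(t)-1$ and $\rho_k'(t)$ are $O(1/N)$. The derivative bound follows from
$$\partial_t\log\frac{\gamma(t_k-t)}{\gamma(s-t)}=r(t_k-t)-r(s-t)=O(L_k).$$
The function $Z_i$ in (11) therefore satisfies
$$Z_i(t_i)=0,\qquad|Z_i'(t)|=O\Big(\frac1N+\sum_{k>i}|e_k|\Big)\quad(t_{i-1}\le t\le t_i).$$
The equation $V(t_{i-1})=0$ reads
$$\gamma(L_i)\big(R_i-L_i\rho_i(t_{i-1})\big)+Z_i(t_{i-1})=0.$$
It follows that
$$|e_i|\le O(N^{-2})+O(N^{-1})\sum_{k>i}|e_k|.$$
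The discrete Gronwall inequality gives $e_i=O(N^{-2})$ uniformly in $i$. Thus $R_i>0$ for large $N$. Moreover, $Z_i$ and $Z_i'$ are $O(1/N)$ during stage $i$.

For $0<u\le L\le T$, we have $1/\Gamma(u)=1/u+O(1)$ and $\Gamma'(u)=1+O(u)$. Therefore
$$f(u,L)=uL^{-\alpha}(1+O(L)),\qquad \partial_u\log f=\frac{\alpha-(\alpha-1)\Gamma'(u)}{\Gamma(u)}+r(u)=\frac1u+O(1). \tag{19}$$
During stage $i$, this gives $\kappa_i'(t)=-1+O(1/N)$. So the function
$$\frac{V(t)}{\gamma(t_i-t)}=R_i-\kappa_i(t)+\frac{Z_i(t)}{\gamma(t_i-t)}$$
has derivative $1+O(1/N)$ and vanishes at $t_{i-1}$. Hence $V\ge0$ for large $N$, and the chain is non-exploitative by Theorem 2.

Its progress is $T$. By (9), $L_k\sqrt{h(t_k)}=I/N+O(N^{-2})$. Identity (6) and Lemma 12 now give its budget:
$$\sum_kR_k=\sum_ka_kL_k=T+\frac{I^2}{2N}+O(N^{-2}).$$
Multiplying quotas by $\sigma$ and payments by $\sigma^\alpha$ preserves $V\ge0$. Scaling the budget to $R$ yields progress
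$$G_\infty\Big(1-\frac{Q(T)}{2\alpha N}+O(N^{-2})\Big).$$

**Independent stages.** For small $L$, (19) shows that $f(\cdot,L)$ is increasing. By (18),
$$K(L)=f(L,L)=L^{1-\alpha}\big(1+\mu L/2+O(L^2)\big).$$
Substituting $L=T/N$ into the formula for $G(N,T)$ completes the proof. ∎

### 8.9 Proof of Lemma 9

Equation (8) gives $h(0)=\mu$ and, after integration,
$$\gamma(t)+\int_0^t\gamma(t-s)h(s)\,ds=1.$$
Since $\varphi=r\gamma$, equation (8) expresses $h(t)$ as a weighted average of values of $r$ on $[0,t]$. Thus $h(t)<\mu$ for $t>0$, and $Q(T)<\mu T$.

Let $H(t)=\int_0^th$ be the renewal function. We use three published facts.

- If the lifetime distribution has a decreasing failure rate, then $H$ is concave [16]. Our failure rate is $r$, so $h$ is nonincreasing.
- If the lifetime tail $\gamma$ is regularly varying with index $-\nu$, then $H(t)\sim\sin(\pi\nu)/(\pi\nu\gamma(t))$ for $0<\nu<1$, and $H(t)\sim t/m(t)$ for $\nu\ge1$. See [17] and [18, Section 8.6]; for $\nu>1$ this is the elementary renewal theorem.
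- If $H$ is regularly varying with index $\eta>0$ and has a monotone density $h$, then $h(t)\sim\eta H(t)/t$ [18, Theorem 1.7.2].

Here $m(t)=\log(1+\lambda t)/\lambda$ for $\nu=1$, and $m(\infty)=1/(\mu-\lambda)$ for $\nu>1$. We obtain
$$h(t)\sim\begin{cases}\pi^{-1}\sin(\pi\nu)\,\lambda^\nu t^{\nu-1}&\nu<1,\\ \lambda/\log t&\nu=1,\\ \mu-\lambda&\nu>1.\end{cases}$$
Integrating $\sqrt h$ gives the asymptotics of $Q(T)$. ∎
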